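# Tight Scattering by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should an energy-efficient autoencoder give each source its own neurons? Dorrell, Latham and Whittington (2026) answer with a geometric condition, tight scattering. Their proof combines a convex reformulation, first- and second-order perturbation calculations, and a separate uniqueness argument. Here we replace these steps by one identity: completing a square writes the loss as a constant, three nonnegative terms, and a cost for each neuron. Sufficiency of tight scattering can be read off, and one explicit test network gives the converse. The identity also shows that the published "only if" needs a correction, since it can fail at a tangency or when the scattering matrix is indefinite. We give counterexamples and an exact criterion covering both cases. When the scattering set is an ellipsoid, we show that the published equivalence holds for almost every mixing matrix, and for every one if recovery must survive small changes in the mixing.

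## 1 Introduction

Some neurons report a single variable, while others respond to mixtures. The nonnegative affine autoencoder is a small model in which this choice can be studied exactly. It must reproduce its input using nonnegative firing rates, and it pays for both activity and weights. Whittington et al. (2023) showed that its optima separate independent sources, and Dorrell et al. (2025) traced this behaviour to the shape of the sources' support. The main theorem of Dorrell et al. (2026, Theorem 1) treats arbitrary linear mixing. It states that the sources are recovered if and only if their convex hull contains a certain ellipsoid and touches it only in the coordinate directions.

The proof of that theorem, the only one we know, has several layers. The problem is first shown to be convex in the representational similarity matrix, using completely positive matrices, generalised Schur complements and matrix convexity of the pseudoinverse. The best modular network is then tested with a subgradient and a four-index Hessian. Strict convexity and a rotation argument exclude other optima, and a last step removes the assumption of many neurons.

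We give a proof that uses none of these layers. First, in Section 2, we rewrite the loss by completing a square.

Second, in Section 3, we deduce the identifiability theorem for every full-column-rank mixing matrix, every regularisation strength, and every width exceeding the number of sources. The whole proof, including the identity, is Appendix A. It takes no derivatives and quotes no earlier lemma.

Finally, in Section 4, we examine the one part of the published statement that cannot be proved, because it is false: sources can be identifiable without being tightly scattered. We exhibit the two ways this happens and prove two forms of the equivalence that retain the original conditions.

In sum, one identity yields the theorem, its exact boundary case, and a list of all optimal networks whenever a modular one exists.

## 2 An Identity for the Loss

### 2.1 A Motivating Example

Take one mean-zero source $s$ with variance $\sigma^2$ and minimum $-m$. Encode it by one neuron $z=w(s+m)$, $w>0$, and decode it with a weight $u$, so that $uw=1$. With $D^2=(\sigma^2+m^2+\lambda)/\lambda$, the cost is

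$$\langle z^2\rangle+\lambda(w^2+u^2)=\lambda D^2w^2+\lambda u^2=2\lambda D+\lambda(u-Dw)^2 .$$

Exact reconstruction has made the cross term a constant. The same happens with matrices.

### 2.2 Many Sources

Write $\langle\cdot\rangle$ for the average over datapoints and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Problem 1 (Nonnegative Affine Autoencoding).** Let $s^{[1]},\dots,s^{[N]}\in\mathbb R^d$ be sources with covariance $\Sigma\succ0$, and let $x^{[i]}=As^{[i]}$, where $A\in\mathbb R^{d_x\times d}$ has rank $d$. Fix $\lambda>0$ and a width $d_z>d$. Minimise

$$\mathcal L=\langle\|z^{[i]}\|^2\rangle+\lambda\big(\|W_{\rm in}\|^2+\|W_{\rm out}\|^2\big)$$

over weights and biases such that, for all $i$,

$$z^{[i]}=W_{\rm in}x^{[i]}+b_{\rm in}\in\mathbb R^{d_z}_{\ge0},\qquad x^{[i]}=W_{\rm out}z^{[i]}+b_{\rm out}.$$

The assumption $\Sigma\succ0$ is also made in the original proof, and it follows from tight scattering. Without it, which sources a neuron depends on would be ambiguous.

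**The cost of a neuron.** Centre the sources, $\bar s^{[i]}=s^{[i]}-\langle s^{[i]}\rangle$, and put

$$h(w)=-\min_i w^T\bar s^{[i]}\ \ge 0 .$$

This is the smallest bias that makes $w^T\bar s$ nonnegative on the data. Flipping the signs of sources, and of the matching columns of $A$, we may assume that $m_j:=h(e_j)\le h(-e_j)$. Following the main text of Dorrell et al. (2026), define a diagonal matrix $D$ and a symmetric matrix $F$ by

$$D_{jj}=\sqrt{\frac{\Sigma_{jj}+m_j^2+\lambda((A^TA)^{-1})_{jj}}{\lambda(A^TA)_{jj}}},\qquad F=\lambda DA^TAD-\lambda(A^TA)^{-1}-\Sigma. \tag{1}$$

Thus $D$ is the unique positive diagonal matrix for which $F_{jj}=m_j^2$. Set

$$g(w)=h(w)^2-w^TFw .$$

Call $w$ *mixed* if it has at least two nonzero entries. For $t\ge0$ we have $g(tw)=t^2g(w)$, and unmixed vectors satisfy

$$g(te_j)=0,\qquad g(-te_j)\ge0. \tag{2}$$

For any network, let $W=W_{\rm in}A$, with rows $w_n^T$, and let $\mu=\langle z^{[i]}\rangle$. Then $z^{[i]}=W\bar s^{[i]}+\mu$. Write $A^\dagger=(A^TA)^{-1}A^T$ and $\mathcal L_0=2\lambda\operatorname{Tr}[ADA^T]$.

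**Lemma 1 (Loss Identity).** *Every feasible network has $\mu_n\ge h(w_n)$ for all $n$, and*

$$\mathcal L=\mathcal L_0+\lambda\|W_{\rm in}-WA^\dagger\|^2+\lambda\|W_{\rm out}-ADW^T\|^2+\sum_n\big(\mu_n^2-h(w_n)^2\big)+\sum_n g(w_n). \tag{3}$$

The proof is in Appendix A.1. Only the last sum can be negative, so everything depends on the sign of $g$.

## 3 Identifiability of Nonnegative Affine Autoencoders

**Identifiability.** A network *recovers the sources* if each neuron is an affine function of at most one source and each source is encoded by some neuron. Equivalently, $W$ has no mixed row and no zero column. The sources are *identifiable* if every optimal network recovers them.

**Definition 1 (Tight Scattering; Dorrell et al., 2026).** Let $K$ be the convex hull of the $\bar s^{[i]}$ and let $E=\{y:y^TF^{-1}y=1\}$. The sources are *tightly scattered* with respect to $A$ if:

- **(S1)** $E\subseteq K$;
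- **(S2)** every hyperplane supporting both $E$ and $K$ is orthogonal to a coordinate axis.

The original writes (S2) with dual cones. Read literally, the dual cone of $K$ is $\{0\}$, because the origin is interior to $K$. We have therefore stated the tangency condition that its proof uses (Appendices B.2–B.3 there).

**From geometry to the sign of $g$.** The diagonal of $F$ is positive, so unless $F\succ0$ the set $E$ is undefined or unbounded and (S1) fails. If $F\succ0$, the minimum of $w^Ty$ is $-h(w)$ on $K$ and, by Cauchy–Schwarz, $-\sqrt{w^TFw}$ on $E$. Since $K$ is the intersection of its supporting half-spaces, (S1) says that $g\ge0$. The nonzero solutions of $g(w)=0$ are then the inward normals of the common supporting hyperplanes. Together with (2), this gives

$$\text{tight scattering}\iff F\succ0\ \text{ and }\ g(w)>0\text{ for every mixed }w. \tag{4}$$

Call $W\in\mathbb R^{d_z\times d}$ a *contact frame* if $W^TW=D^{-1}$ and $g(w_n)=0$ for every row.

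**Theorem 1 (Identifiability).** *Problem 1 has an optimum, and the following hold.*

**(a)** *If $g(w)>0$ for every mixed $w$, in particular if the sources are tightly scattered, then every optimal network recovers the sources.*

**(b)** *If $g(w)<0$ for some $w$, in particular if $E$ is an ellipsoid not contained in $K$, then no optimal network recovers the sources.*

**(c)** *If $g\ge0$, the optimal loss is $\mathcal L_0$. The optimal networks are exactly those in which $W$ is a contact frame and*

$$W_{\rm in}=WA^\dagger,\qquad W_{\rm out}=ADW^T,\qquad \mu_n=h(w_n). \tag{5}$$

*Hence the sources are identifiable if and only if $g\ge0$ and no contact frame has a mixed row.*

The proof is in Appendix A. By (5), a neuron encoding source $j$ has a decoding vector proportional to column $j$ of $A$. So in case (a) the mixing matrix is recovered too.

**Previous Work.** The matrices $D$ and $F$, the definition of tight scattering, and the conclusions of (a) and (b) for ellipsoids are due to Dorrell et al. (2026). Their proof also probes the modular solution with an extra neuron, and its uniqueness step sums an ellipsoidal bound on the biases over neurons. For $A=I$, the inequality $g>0$ appears in Dorrell et al. (2025, Theorem 2.1). These conditions descend from sufficient scattering in matrix factorisation (Huang et al., 2014; Tatli & Erdogan, 2021). Contact frames resemble John's (1948) decomposition of the identity by contact points; see Lin et al. (2017) for inscribed ellipsoids in identifiability. Our contribution is the identity (3), the proof it gives, and the treatment of the exceptional cases.

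## 4 When Is Tight Scattering Necessary?

By (4) and Theorem 1(b), identifiable sources can fail to be tightly scattered in only two ways: $g\ge0$ has a mixed zero, or $F$ is not positive definite. Both occur. In the examples below $d=2$, the columns of $A$ are orthonormal, and $\lambda>0$ and $d_z\ge3$ are arbitrary. Then (1) gives $F_{12}=-\Sigma_{12}$.

**A harmless tangency.** Take the eight sources

$$\pm(6,6),\quad\pm(6,-3),\quad\pm(2,-6),\quad\pm(2,-3).$$

They have mean zero, and they are uncorrelated because $36-18-12-6=0$. So $F=36I$ and $E$ is the circle of radius 6. The hull is the hexagon

$$|y_1|\le6,\qquad|y_2|\le6,\qquad|3y_1-4y_2|\le30,$$

and all six sides are tangent to $E$. Thus (S1) holds and (S2) fails.

The mixed zeros of $g$ are the nonzero multiples of $(3,-4)$. A contact frame satisfies $\sum_n w_{n1}w_{n2}=0$, since $D^{-1}$ is diagonal. Unmixed rows contribute zero to this sum and mixed rows contribute negative terms, so there are no mixed rows. By Theorem 1(c), **the sources are identifiable but not tightly scattered**.

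The original argument for the necessity of (S2) infers an unchanged loss from a vanishing second derivative. Equation (7) below displays a fourth-order term that this inference misses.

**Tangencies that do mix.** Nor can (S2) simply be deleted. Take the eight sources $(\pm6,\pm3)$ and $(\pm2,\pm6)$. Again $F=36I$, and $K$ is an octagon circumscribed about $E$. For $a,b>0$ the rows $a(3,4)$, $a(3,-4)$ and $b(1,0)$ are zeros of $g$, and they give $W^TW=\operatorname{diag}(18a^2+b^2,\,32a^2)$. Here $\Sigma_{11}<\Sigma_{22}$, so $D_{11}^{-1}>D_{22}^{-1}$ and we can choose $a,b$ to make $W^TW=D^{-1}$. Mixed and modular optima therefore coexist.

**An indefinite matrix.** Take eleven copies of $(-1,-1)$, three of $(3,3)$, and one each of $(3,-1)$ and $(-1,3)$. The mean is zero, $K=[-1,3]^2$, and

$$\Sigma=\begin{bmatrix}3&2\\2&3\end{bmatrix},\qquad F=\begin{bmatrix}1&-2\\-2&1\end{bmatrix}.$$

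So $E$ is a hyperbola and (S1) fails. If $w_1w_2>0$, then $w^TFw<\|w\|^2\le h(w)^2$. If $w$ is $(a,-b)$ or $(-b,a)$ with $a,b>0$, then

$$g(w)=(a+3b)^2-(a^2+4ab+b^2)>0 .$$

By Theorem 1(a) the sources are identifiable. For indefinite $F$, one must use $g$ in place of $E$.

**Recovering the equivalence.** When $E$ is an ellipsoid, the exceptions are both fragile and rare.

**Theorem 2 (Stable and Generic Identifiability).** *Fix the sources, $\lambda$, $d_x$ and $d_z$. Let $\mathcal U$ be the open set of rank-$d$ mixing matrices for which $F\succ0$.*

**(a)** *For every $A\in\mathcal U$, the sources are tightly scattered with respect to $A$ if and only if they are identifiable for all mixing matrices in some neighbourhood of $A$.*

**(b)** *For Lebesgue-almost every $A\in\mathcal U$, the sources are tightly scattered if and only if they are identifiable.*

The proof is in Appendix B. Theorem 1 does not depend on it.

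## 5 Discussion

The identity gives the scattering ellipsoid a direct meaning. Once the square is completed, a neuron with tuning $w$ pays $h(w)^2$ to stay nonnegative and saves $w^TFw$ elsewhere. The matrix $D$ is chosen so that correctly oriented single-source neurons break even. Tight scattering says that every mixed neuron makes a loss.

**Literature: Certificates and Tangency Conditions.** Completing a square against a left-inverse constraint is the textbook proof of the Gauss–Markov theorem. Certifying a factorisation by one inequality per factor, and appending a factor when the inequality fails, is the method of Bach et al. (2008) and Haeffele & Vidal (2017). Identity (3) is an explicit certificate of that kind, with its remainder kept. The gap between (S2) and the absence of mixed contact frames parallels a known distinction in nonnegative matrix factorisation, between the conditions of Huang et al. (2014) and Fu et al. (2015); see Gillis & Luce (2024).

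**Limitation 1: Mixed Optima.** When $g$ takes negative values, we show that every optimum mixes, but we do not describe the optima.

**Limitation 2: Checking the Condition.** Appendix B.1 reduces tight scattering to finitely many inequalities, but their number can be exponential in $d$. We claim no efficient test.

## Appendix A. Proof of the Identifiability Theorem

We prove the identity (A.1), read off its equality case (A.2), and evaluate it on one test network (A.3).

### A.1 Completing the Square

The bias $b_{\rm in}$ lets us choose $\mu$ freely, and reconstructing the mean input determines $b_{\rm out}$. Since the $\bar s^{[i]}$ span $\mathbb R^d$, the remaining constraints are equivalent to

$$W_{\rm out}W=A,\qquad\mu_n\ge h(w_n)\ \text{ for all }n. \tag{6}$$

The three parts of the loss are

$$\begin{aligned}
\langle\|z^{[i]}\|^2\rangle&=\|\mu\|^2+\operatorname{Tr}[W\Sigma W^T],\\
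\|W_{\rm in}\|^2&=\|W_{\rm in}-WA^\dagger\|^2+\operatorname{Tr}[W(A^TA)^{-1}W^T],\\
\|W_{\rm out}\|^2&=\|W_{\rm out}-ADW^T\|^2+2\operatorname{Tr}[ADA^T]-\operatorname{Tr}[WDA^TADW^T].
\end{aligned}$$

The first holds because $\bar s$ has mean zero. The second is Pythagoras, since $WA^\dagger=W_{\rm in}AA^\dagger$ and $AA^\dagger$ is an orthogonal projection. The third expands the square and uses $\operatorname{Tr}[W_{\rm out}WDA^T]=\operatorname{Tr}[ADA^T]$, which follows from (6).

Add the three lines with weights $1,\lambda,\lambda$. By (1), the traces involving $W$ sum to

$$-\operatorname{Tr}[WFW^T]=\sum_n\big(g(w_n)-h(w_n)^2\big).$$

This proves Lemma 1. ∎

### A.2 The Optimal Networks: Parts (a) and (c)

Suppose $g\ge0$. By (3), $\mathcal L\ge\mathcal L_0$, with equality exactly when (5) holds and every $g(w_n)=0$. Under (5), the constraints (6) reduce to $ADW^TW=A$. As $A$ is injective, this means $W^TW=D^{-1}$. So the feasible networks of loss $\mathcal L_0$ are exactly those built from contact frames by (5). One exists: by (2), the matrix $D^{-1/2}$ padded with zero rows is a contact frame. This proves (c).

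If $g>0$ on mixed vectors, then $g\ge0$ by (2), and no contact frame has a mixed row. None has a zero column either, because $W^TW=D^{-1}$. This proves (a). ∎

### A.3 One Extra Neuron: Part (b)

By (2) and (3), every network without a mixed row has $\mathcal L\ge\mathcal L_0$. Suppose $g(w)<0$. For $t>0$ take

$$W=\begin{bmatrix}D^{-1/2}\\ t\,w^T\end{bmatrix},\qquad W_{\rm out}=A\begin{bmatrix}(I-t^2Dww^T)D^{1/2}& \ tDw\end{bmatrix},$$

with any further neurons silent, and set $W_{\rm in}=WA^\dagger$ and $\mu_n=h(w_n)$. Then $W_{\rm out}W=A$, so the network is feasible. Since $ADW^T=A\,[\,D^{1/2}\ \ tDw\,]$, identity (3) gives

$$\mathcal L=\mathcal L_0+t^2g(w)+\lambda t^4\|ADww^TD^{1/2}\|^2. \tag{7}$$

This is less than $\mathcal L_0$ for small $t$. Hence every optimum has a mixed row.

Finally, an optimum exists. The feasible set is closed and nonempty, and a bound on $\mathcal L$ bounds the weights, the activities and hence the biases. This completes the proof of Theorem 1. ∎

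## Appendix B. Stable and Generic Identifiability

We reduce tight scattering to finitely many strict inequalities, and then show that a small change of mixing breaks any equality among them. Write $g_A$ to show the dependence on $A$.

### B.1 A Finite Test

The centred sources span $\mathbb R^d$ and average to zero, so $h(w)>0$ for $w\ne0$. Hence $P=\{w:h(w)\le1\}$ is a bounded polytope, independent of $A$, and $h=1$ at its vertices. Let $V$ be its set of mixed vertices. For $A\in\mathcal U$ we claim that

$$\text{tight scattering}\iff g_A(v)>0\ \text{ for all }v\in V. \tag{8}$$

The forward implication follows from (4). Conversely, the right side says that $v^TFv<1$ at the mixed vertices, and (2) gives $v^TFv\le1$ at the others. The quadratic form is strictly convex, so it is less than 1 at every point of $P$ that is not a vertex. It is therefore less than 1 at $w/h(w)$ for every mixed $w$. That is, $g_A(w)>0$.

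### B.2 Perturbing the Mixing Matrix

Fix $A$ and a mixed vector $v$. We construct $A_\varepsilon\to A$ such that $g_{A_\varepsilon}(v)<g_A(v)$ for $\varepsilon>0$.

Let $H$ be $vv^T$ with its diagonal set to zero, so that $v^THv=\sum_{j\ne k}v_j^2v_k^2>0$. With $X=D^{1/2}A^TAD^{1/2}$, equation (1) reads

$$F+\Sigma=\lambda D^{1/2}(X-X^{-1})D^{1/2}.$$

The map $X\mapsto X-X^{-1}$ takes the positive definite matrices bijectively onto the symmetric matrices, with continuous inverse $Y\mapsto\frac12\big(Y+(Y^2+4I)^{1/2}\big)$. So, keeping $D$ fixed and replacing $F$ by $F+\varepsilon H$, the displayed equation has a positive definite solution $X_\varepsilon$ tending to $X$. Put

$$A_\varepsilon=AD^{1/2}X^{-1/2}X_\varepsilon^{1/2}D^{-1/2}.$$

Then $A_\varepsilon\to A$ and $D^{1/2}A_\varepsilon^TA_\varepsilon D^{1/2}=X_\varepsilon$, so

$$F+\varepsilon H=\lambda DA_\varepsilon^TA_\varepsilon D-\lambda(A_\varepsilon^TA_\varepsilon)^{-1}-\Sigma .$$

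The diagonal entries on the left are still $m_j^2$. Hence $D$ and $F+\varepsilon H$ are the matrices that (1) assigns to $A_\varepsilon$, and

$$g_{A_\varepsilon}(v)=g_A(v)-\varepsilon\,v^THv<g_A(v).$$

### B.3 Proof of Theorem 2

**(a)** If the sources are tightly scattered, the finitely many inequalities (8) persist near $A$, and Theorem 1(a) gives identifiability there. Otherwise $g_A(v)\le0$ for some $v\in V$. By B.2 there are matrices $A_\varepsilon$ arbitrarily close to $A$ with $g_{A_\varepsilon}(v)<0$. By Theorem 1(b), the sources are not identifiable for these.

**(b)** For each $v\in V$, the function $A\mapsto g_A(v)$ is real analytic on $\mathcal U$. By B.2 it is not constant on any nonempty open set. A real analytic function on a connected open set either vanishes identically or has a zero set of measure zero (Mityagin, 2020). So for almost every $A\in\mathcal U$, all the numbers $g_A(v)$, $v\in V$, are nonzero.

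If all are positive, the sources are tightly scattered by (8) and identifiable by Theorem 1(a). If one is negative, they are neither, by (8) and Theorem 1(b). ∎
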